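\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{\sffamily Iterative regularization by reusing half-spaces:\\ the optimal number of proximal steps}
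\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopped primal-dual algorithms regularize a linear inverse problem with a general convex regularizer in about $1/\delta$ iterations, where $\delta$ is the noise level. Vega, Molinari, Rosasco and Villa proposed to save iterations by activating redundant constraints between two proximal steps. We determine how many iterations can be saved, for each compact operator $A$. We introduce a primal-dual algorithm whose activation reuses the half-spaces produced by its earlier iterations. Assuming only that the exact problem has a saddle point, we show that the usual rate $\|A\|/n$ improves to $\eps_n(A)/n$ after $O(n)$ iterations, down to the noise level. Here $\eps_n(A)$ is an entropy number of $A$. On an infinite-dimensional domain and with $\delta>0$, the resulting number of iterations is optimal up to absolute constants, in the worst case over regularizers with a saddle point of normalized size. The lower bound covers all deterministic methods that access the regularizer through proximal steps with scalar step-sizes, even if they reuse the data without limit. The optimal number is of order $\delta^{-1/(1+a)}$ for singular values of order $j^{-a}$, and of order $\log^2(1/\delta)$ for geometric decay. We count proximal steps and applications of $A$ and $A^*$. Each activation also solves a convex program whose size grows with the iteration index.
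\end{abstract}

\section{Introduction}

Consider an equation $Ax=b$ whose right-hand side is known up to an error $\delta$, and a convex regularizer $J$ that selects a solution. Iterative regularization runs an optimization algorithm on the noisy problem and stops it early \cite{EHN}. If $J$ is neither smooth nor strongly convex, the standard choice is a primal-dual algorithm \cite{CP}. It reaches a Lagrangian gap of order $\delta$ after about $1/\delta$ iterations \cite{MMRV1,MMRV2}. Each iteration evaluates the proximity operator of $J$. For total variation or the nuclear norm, this evaluation is a substantial computation.

Vega, Molinari, Rosasco and Villa \cite{VMRV}, building on \cite{BDV}, insert an \emph{activation} between two proximal steps. The activation uses redundant information on the solution set, for instance by visiting the linear equations again. Their experiments show a gain, but their stopping time is still of order $1/\delta$. This leaves a basic question.
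\begin{quote}
\emph{Given $A$, how few proximal steps suffice, if all the available information may be reused between two of them?}
\end{quote}

We answer it for deterministic methods and every compact operator $A$ on an infinite-dimensional Hilbert space. Let $s_1\ge s_2\ge\dots$ be the singular values of $A$, let $\delta>0$, and set
\begin{equation}\label{e:ndelta}
n_\delta(A):=\min\Big\{n\in\{1,2,\dots\}\ :\ \sum_{j}\log_+\frac{s_j}{n\delta}\le n\Big\}.
\end{equation}
Consider the problems with a saddle point whose two components have norm at most one. We prove that the number of proximal steps needed to guarantee Lagrangian and feasibility gaps at most $15\delta$ lies between $n_\delta(A)/600$ and $385\,n_\delta(A)$. For every compact operator, $n_\delta(A)=o(1/\delta)$. The more ill-posed the equation, the smaller this number is.

The information that our algorithm reuses is produced by the iteration itself. Each primal-dual step yields a half-space that contains every saddle point of the noisy problem. We keep all these half-spaces, and the activation moves to the center of an ellipsoid inscribed in their intersection. An iteration applies $A$ and $A^*$ only twice each. The lower bound allows complete knowledge of $A$. Hence, once the half-spaces are reused, further passes over the data can gain only a constant factor in the worst case.

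\medskip
\noindent\textbf{Related works.}
For the squared norm, conjugate gradients stop earlier when the singular values decay \cite[Chapter 7]{EHN}. The proof uses polynomials in $A^*A$, which are not available for a general $J$. For strongly convex regularizers, acceleration gives a stopping time of order $\delta^{-1/2}$ \cite{Matet}. The merely convex case is treated in \cite{MMRV1,MMRV2,VMRV}. Recent work includes primal-dual schemes for Morozov and equality constraints \cite{MBR} and stopping rules based on duality gaps \cite{AdC}.

The rate $\|A\|/N$ is optimal for first-order methods when the adversary also chooses the operator \cite{OX}. Lower bounds for proximal oracles appear in \cite{WS}. In our lower bound the operator is fixed, arbitrary and known to the method. Karmarkar, O'Carroll and Sidford \cite{KOS} use bounds of Frobenius type to reduce the number of matrix-vector products in matrix games. In their model the convex terms are known, and operations with them are not counted. Here the evaluations of $J$ are the main cost.

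Several of our tools are classical. The basic step is the first half of Tseng's splitting \cite{Tseng} in the form of \cite{BAC}, and its half-space is the one used in projective splitting \cite{ACS}. Inscribed ellipsoids come from \cite{TKE}. They were applied to fixed points in \cite{HKS}, with bounds proportional to the dimension. Lemma~\ref{l:progress} is a penalized version of the volume inequality of \cite{TKE,Kha}. Our averaging weights are an accuracy certificate in the sense of \cite{NOR}. The coordinatewise bisection in the lower bound follows \cite{NY}. The new ingredients are a comparison ellipsoid that replaces the dimension by the entropy of $A$, and a construction that makes bisection resist proximal steps of arbitrary size.

\medskip
Section~\ref{s:not} fixes the notation. Section~\ref{s:alg} describes the problem and the algorithm, and Section~\ref{s:main} states the upper and lower bounds. Sections~\ref{s:impl} and~\ref{s:ex} discuss implementation and examples. The proofs follow the conclusion, in Section~\ref{s:proofs}.

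\section{Notation and background}\label{s:not}

Let $\XX$ and $\YY$ be real Hilbert spaces. We write $\Gamma_0(\XX)$ for the proper, convex, lower semicontinuous functions on $\XX$. For $F\in\Gamma_0(\XX)$, the subdifferential is $\partial F$ and the conjugate is $F^*$. For $\tau>0$, the point $\prox_{\tau F}(q)$ minimizes $\tau F+\frac12\|\cdot-q\|^2$. Moreau's identity reads
\[
\prox_{\tau F^*}(q)=q-\tau\prox_{F/\tau}(q/\tau);
\]
see \cite{BC}. Logarithms are natural, and $\log_+t=\log\max\{1,t\}$. \emph{Weights} are nonnegative numbers with sum one.

Throughout, $A\colon\XX\to\YY$ is a nonzero compact operator, for instance a matrix. Its nonzero singular values are $s_1\ge s_2\ge\dots$, with orthonormal right singular vectors $a_1,a_2,\dots$ The function
\[
H(t):=\sum_j\log_+(s_j/t)
\]
is continuous and decreases strictly from $+\infty$ to $0$ on $]0,s_1]$. For $n\ge1$, we define $\eps_n(A)$ by the equation $H(\eps_n(A))=n$. Equivalently,
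\[
\eps_n(A)=\sup_{k\ge1}\ e^{-n/k}(s_1\cdots s_k)^{1/k}.
\]
Up to an absolute factor, this is the least radius for which $e^n$ balls cover the image of the unit ball under $A$ \cite[Section 1.3]{CS}. We therefore call it an entropy number, although the covering interpretation is not used below. The sequence $\eps_n(A)$ is bounded by $\|A\|$ and decreases to zero. Moreover, $n\ge n_\delta(A)$ if and only if $\eps_n(A)\le n\delta$.

On $\XX\times\YY$ we use the skew-adjoint operator
\[
K(x,u):=(A^*u,-Ax).
\]
We denote by $\mathbb S$ the set of self-adjoint positive definite operators $S$ on $\XX\times\YY$ such that $S-\Id$ has finite rank. For these operators, $\tr(S-\Id)$ and $\det S$ are well defined, and $\tr(S-\Id)\ge\log\det S$.

\section{Main problem and algorithm}\label{s:alg}

For $J\in\Gamma_0(\XX)$, consider
\begin{equation}\label{P}
\min_{x\in\XX}\ J(x)\quad\text{s.t.}\quad Ax=b, \tag{$\mathcal P$}
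\end{equation}
with Lagrangian $\LL(x,u)=J(x)+\scal{u}{Ax-b}$. As in \cite{VMRV}, we assume that the set of saddle points
\[
\mathcal Z=\{(x^*,u^*)\ :\ -A^*u^*\in\partial J(x^*),\ Ax^*=b\}
\]
is nonempty. The available datum $b^\delta$ satisfies $\|b^\delta-b\|\le\delta$. The equation $Ax=b^\delta$ need not have a solution.

Given $z^*=(x^*,u^*)\in\mathcal Z$, we measure the error of $x$ by the feasibility gap $\|Ax-b\|$ and by the Lagrangian gap
\[
\GG(x):=J(x)-J(x^*)+\scal{u^*}{Ax-b}\ge0 .
\]
Note that $\GG(x)=\LL(x,u^*)-\LL(x^*,u)$ for every $u$.

\subsection{Primal-dual splitting with reuse of half-spaces}

The algorithm has two parameters: a target accuracy $\lambda>0$ and an integer $n\ge1$. The step-size is $\sigma:=1/(n\lambda)$.

Iteration $j$ starts from a point $z^j\in\XX\times\YY$. It produces a vector $g^j$, and hence the half-space $\{z:\scal{g^j}{z^j-z}\ge0\}$. The ellipsoid with center $c$ and shape $S\in\mathbb S$ is $\{c+n^{-1/2}S^{1/2}y:\|y\|\le1\}$. The ellipsoids contained in the first $k$ half-spaces are described by
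\[
\EE_k:=\big\{(c,S)\ :\ \sqrt n\,\scal{g^j}{z^j-c}\ge\|S^{1/2}g^j\|\ \text{ for }0\le j<k\big\}.
\]
We set
\[
\Psi(c,S):=n\|c\|^2+\tr(S-\Id)-\log\det S,\qquad \psi_k:=\inf_{\EE_k}\Psi,
\]
with $\psi_k=+\infty$ if $\EE_k$ is empty. In finite dimension, $\Psi(c,S)$ is twice the relative entropy of the Gaussian law $N(c,S/n)$ with respect to $N(0,\Id/n)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Primal-dual splitting with reuse of half-spaces (PDH)}

\smallskip
\textbf{Input:} $\lambda$, $n$, and $z^0=(p^0,v^0)=(0,0)$.

\textbf{For} $k=0,1,\dots$
\begin{enumerate}
\item \emph{Primal-dual step.} With $z^k=(p^k,v^k)$, compute
\begin{align*}
x^k&=\prox_{\sigma J}(p^k-\sigma A^*v^k), & u^k&=v^k+\sigma(Ap^k-b^\delta),\\
w^k&=(x^k,u^k),\quad d^k=z^k-w^k, & g^k&=\sigma^{-1}d^k-Kd^k.
\end{align*}
\item \emph{Stopping test.} If there are weights $\pi_0,\dots,\pi_k$ such that
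\begin{equation}\label{e:test}
\Big\|\sum_{j}\pi_jg^j\Big\|\le2\lambda
\quad\text{and}\quad
\sum_j\pi_j\Big(\scal{g^j}{w^j}+\frac{\|d^j\|^2}{2\sigma}\Big)\le\lambda,
\end{equation}
return $(X,U)=\sum_j\pi_jw^j$.
\item \emph{Activation.} Choose $(z^{k+1},S_{k+1})\in\EE_{k+1}$ such that
\[
\Psi(z^{k+1},S_{k+1})\le\psi_{k+1}+\tfrac1{30}.
\]
\end{enumerate}
\textbf{End}
\end{minipage}}
\end{center}

The second component of $\sum_j\pi_jg^j$ equals $b^\delta-AX$. Thus, for $\lambda=\delta$, the test \eqref{e:test} is a primal-dual form of the discrepancy principle.

\begin{assumption}\label{a:par}
The parameters of {\rm PDH} satisfy:
\begin{enumerate}
\item[(A1)] $\lambda\ge\delta$;
\item[(A2)] $\sigma\,\eps_n(A)\le1$, that is, $\lambda\ge\eps_n(A)/n$.
\end{enumerate}
\end{assumption}

Condition (A2) replaces the usual restriction $\sigma\|A\|<1$. The product $\sigma\|A\|$ may be arbitrarily large.

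\section{Main results}\label{s:main}

The first result bounds the stopping time and the error of PDH. The algorithm does not need a bound on the saddle point.

\begin{theorem}\label{t:upper}
Let $A$ be compact, let $\mathcal Z\neq\emptyset$, and let Assumption~\ref{a:par} hold. Then {\rm PDH} is well defined. For every $z^*\in\mathcal Z$, it stops after at most $66(1+\|z^*\|)^2\,n$ iterations, and its output satisfies
\[
\GG(X)\le6(1+\|z^*\|)\lambda,\qquad \|AX-b\|\le3\lambda .
\]
\end{theorem}

The proof is in Section~\ref{s:pupper}. The smallest admissible accuracy is $\lambda=\max\{\delta,\eps_n(A)/n\}$. Balancing the two terms gives the following rule.

\begin{corollary}[Early stopping]\label{c:stop}
Let $A$ be compact, $\mathcal Z\ne\emptyset$ and $\delta>0$. Choose $\lambda=\delta$ and $n=n_\delta(A)$. Then, for every $z^*\in\mathcal Z$, {\rm PDH} stops after at most $66(1+\|z^*\|)^2\,n_\delta(A)$ iterations, with $\GG(X)\le6(1+\|z^*\|)\delta$ and $\|AX-b\|\le3\delta$.
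\end{corollary}

To state the converse, we specify the problems and the competing methods.

\begin{definition}\label{d:method}
Fix $A$ and $\delta$. A \emph{normalized instance} consists of $J\in\Gamma_0(\XX)$, a pair $(x^*,u^*)$ and a datum $b^\delta$ such that
\[
-A^*u^*\in\partial J(x^*),\qquad \|x^*\|\le1,\qquad\|u^*\|\le1,\qquad\|b^\delta-Ax^*\|\le\delta .
\]
A \emph{method with $N$ proximal steps} is a deterministic procedure that knows $A$, $\delta$ and $b^\delta$, and makes at most $N$ adaptive queries. A query is a pair $(\tau,q)\in\,]0,+\infty[\,\times\XX$. Its answer is the point $\prox_{\tau J}(q)$, together with the value of $J$ there. The method has no other access to $J$. It may perform any other computation and return any $X\in\XX$.
\end{definition}

This definition covers PDH. It also covers the algorithms of \cite{VMRV} with a scalar primal step-size, any dual preconditioner, and any activations built from $A$ and $b^\delta$.

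\begin{theorem}\label{t:lower}
Let $\XX$ be infinite-dimensional, let $A$ be compact and let $\delta>0$. For every method with $N\ge1$ proximal steps, there is a normalized instance on which its output satisfies
\[
\GG(X)\ge\frac{\eps_{3N}(A)}{40\,N}.
\]
The same holds in any dimension, and for every $\delta\ge0$, if $\dim\ker A\ge2N+2$.
\end{theorem}

The proof is in Section~\ref{s:plower}. The two theorems together determine the complexity.

\begin{corollary}[Optimal number of proximal steps]\label{c:opt}
Let $\XX$ be infinite-dimensional, let $A$ be compact and let $\delta>0$. Let $N_\delta(A)$ be the least $N\ge1$ for which some method with $N$ proximal steps guarantees $\max\{\GG(X),\|AX-b\|\}\le15\delta$ on all normalized instances. Then
\[
\frac{n_\delta(A)}{600}\le N_\delta(A)\le385\,n_\delta(A).
\]
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{c:stop} with $\|z^*\|\le\sqrt2$. For $N=N_\delta(A)$, Theorem~\ref{t:lower} gives $\eps_{600N}(A)\le\eps_{3N}(A)\le600N\delta$. Hence $n_\delta(A)\le600N$.
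\end{proof}

\begin{remark}[Other normalizations]
Suppose that $\|x^*\|\le R_1$ and $\|u^*\|\le R_2$. Replacing $J$ by $J(R_1\,\cdot)/(R_1R_2)$ and $b^\delta$ by $b^\delta/R_1$ gives a normalized instance. The optimal number of steps for $\GG(X)\le15R_2\delta$ and $\|AX-b\|\le15\delta$ is therefore of order $n_{\delta/R_1}(A)$.
\end{remark}

\begin{remark}[Scope of the lower bound]
Theorem~\ref{t:lower} is a worst-case statement over regularizers. It does not exclude faster methods for a particular $J$. It also does not cover randomized methods or proximal steps in a non-scalar metric.
\end{remark}

\section{Implementation details}\label{s:impl}

Step 1 of PDH uses one proximal step and two applications of each of $A$ and $A^*$. Steps 2 and 3 use neither $J$ nor $A$. Step 2 is a convex feasibility problem in $k+1$ variables. Step 3 is also finite-dimensional, by the next lemma.

\begin{lemma}\label{l:reduce}
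Let $P$ be the orthogonal projection onto $W=\operatorname{span}\{g^0,\dots,g^{k-1}\}$. If $(c,S)\in\EE_k$, then $(Pc,\,PSP+\Id-P)\in\EE_k$, and its value of $\Psi$ is not larger.
\end{lemma}

\begin{proof}
The constraints are unchanged, and $\|Pc\|\le\|c\|$. Let $S_{11}$ and $S_{22}$ be the diagonal blocks of $S$ on $W$ and $W^\perp$. Fischer's inequality gives $\det S\le\det S_{11}\det S_{22}$. It remains to use $\tr(S_{22}-\Id)\ge\log\det S_{22}$.
\end{proof}

With $M=S^{1/2}$ acting on $W$, the activation therefore amounts to solving
\[
\min_{c\in W,\ M\succ0}\ n\|c\|^2+\|M\|_F^2-2\log\det M
\quad\text{s.t.}\quad \|Mg^j\|\le\sqrt n\,\scal{g^j}{z^j-c}\quad(j<k)
\]
to absolute accuracy $1/30$. This is a convex program with $O(k^2)$ variables and $k$ second-order cone constraints. Its data are inner products of the stored vectors. It is much more expensive than a Landweber step, so our bounds do not by themselves imply a shorter running time.

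\begin{remark}[Unknown singular values]\label{r:double}
Upper bounds on the singular values suffice to check (A2). They can be dispensed with if $\delta>0$ and a bound $r\ge\|z^*\|$ is known. Run PDH with $\lambda=\delta$ and $n=1,2,4,\dots$ Abandon a run if the activation problem is infeasible, or if it returns a value of $\Psi$ above $n(9(1+r)^2+4)+1/30$. The first run that passes the stopping test gives $\GG(X)\le6(1+r)\delta$ and $\|AX-b\|\le3\delta$. The total number of iterations is at most $268(1+r)^2n_\delta(A)$. This is proved at the end of Section~\ref{s:pupper}.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Degree of ill-posedness}

We always have $n_\delta(A)\le\lceil\|A\|/\delta\rceil$. Since $\eps_n(A)\to0$, we also have $\delta\,n_\delta(A)\to0$ as $\delta\to0$. For a matrix or a Hilbert--Schmidt operator, the inequality $\log_+t\le t^2$ gives
\[
n_\delta(A)\le\big\lceil(\|A\|_F/\delta)^{2/3}\big\rceil .
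\]
The following orders, for $t\to0$ and $\delta\to0$, are obtained by summing the series $H$ and applying Corollary~\ref{c:opt}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Singular values & Order of $H(t)$ & Order of $N_\delta(A)$\\ \hline
$s_j\asymp j^{-a}$, \ $a>0$ & $t^{-1/a}$ & $\delta^{-1/(1+a)}$\\ \hline
$s_j\asymp\exp(-cj^{\beta})$, \ $c,\beta>0$ & $\log^{1+1/\beta}(1/t)$ & $\log^{1+1/\beta}(1/\delta)$\\ \hline
finite rank $m$ & $m\log(1/t)$ & $m\log(1/\delta)$\\ \hline
\end{tabular}
\end{center}

For example, numerical differentiation has $a=1$. Hence $O(\delta^{-1/2})$ iterations suffice for every convex regularizer for which a saddle point exists.

\subsection{Comparison with reusing the equations}

The activations of the linear equations in \cite{VMRV} do not give these rates, even in rank one. With scalar step-sizes $\tau,\gamma>0$, the primal-dual algorithm of \cite{VMRV} is
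\begin{align*}
u^{k+1}&=u^k+\gamma(A\bar p^k-b^\delta), & x^{k+1}&=\prox_{\tau J}(p^k-\tau A^*u^{k+1}),\\
p^{k+1}&=T_{k+1}x^{k+1}, & \bar p^{k+1}&=p^{k+1}+x^{k+1}-p^k .
\end{align*}

\begin{example}
Let $A(x_1,x_2)=x_1$, $b^\delta=b=0$ and $\tau\gamma\le1$, and start from zero. The projections and Landweber operators of \cite{VMRV} leave $x_2$ unchanged and do not increase $|x_1|$. Fix $N$, put $\theta=1/(2N)$, and let $J$ be the indicator of the line $\{(\theta t,1-t):t\in\RR\}$. Then $x^*=(0,1)$ and $u^*=0$ give a normalized instance.

Write $x^k=(\theta t_k,1-t_k)$ for $k\ge1$, and set $t_0=1$ and $M=\max_{k\le N}|t_k|$. Summing the dual updates gives $u^{k+1}=\gamma(p_1^k+\sum_{i=1}^kx_1^i)$. Hence $q_k:=p^k_1-\tau u^{k+1}$ satisfies $|q_k|\le k\theta M$ for $k<N$. Since $t_{k+1}=(t_k+\theta q_k)/(1+\theta^2)$, we get $|t_{k+1}-t_k|\le(k+1)\theta^2M$. Thus $|t_k-1|\le M/4$ for $k\le N$, so $M\le4/3$ and $t_k\ge2/3$.

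Every average $X$ of $x^1,\dots,x^N$ therefore has $\|AX-b\|\ge1/(3N)$. For the same operator, PDH reaches any accuracy $\lambda\le1/2$ in $O(\log(1/\lambda))$ iterations on every normalized instance with exact data.
\end{example}

\section{Conclusion and future work}

For a compact operator on an infinite-dimensional space, the worst-case number of proximal steps needed by a deterministic regularization method is $n_\delta(A)$, up to absolute constants. This number is attained by reusing the half-spaces of earlier iterations. Unlimited reuse of the data does not improve its order.

Three questions remain open: 1) whether randomized methods obey the same lower bound; 2) whether a cheaper activation, for instance a rank-one update, attains the same rate; 3) how PDH performs in practice, since we have not tested it numerically.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:upper}}\label{s:pupper}

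For each iteration $j$ that is performed, define the affine function
\[
h_j(z):=\scal{g^j}{w^j-z}+\frac{\|d^j\|^2}{2\sigma}.
\]
Since $K$ is skew-adjoint, $\scal{g^j}{d^j}=\|d^j\|^2/\sigma$. Therefore
\begin{equation}\label{e:h}
h_j(z)=\scal{g^j}{z^j-z}-\frac{\|d^j\|^2}{2\sigma}.
\end{equation}
We use three lemmas. The first relates $h_j$ to the error. The second shows that $\psi_k$ grows linearly in $k$. The third shows that, once $\psi_k$ is large, $\min_jh_j$ is small on a large ball.

\begin{lemma}\label{l:gap}
We have $g^j=(\xi^j+A^*u^j,\ b^\delta-Ax^j)$ for some $\xi^j\in\partial J(x^j)$. Under {\rm(A1)}, for every $z^*\in\mathcal Z$,
\[
h_j(z^*)\ge\GG(x^j)-\lambda\big(\|z^j\|+\|z^*\|+\tfrac12\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from Step 1, with $\xi^j=(p^j-x^j)/\sigma-A^*v^j$. Using $Ax^*=b$ and the subgradient inequality, we get
\begin{align*}
\scal{g^j}{w^j-z^*}
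&=\scal{\xi^j}{x^j-x^*}+\scal{u^*}{Ax^j-b}+\scal{b^\delta-b}{u^j-u^*}\\
&\ge\GG(x^j)-\delta\big(\|z^j\|+\|d^j\|+\|z^*\|\big).
\end{align*}
Finally, $\delta\|d^j\|\le\|d^j\|^2/(2\sigma)+\sigma\delta^2/2$, and $\sigma\delta^2\le\lambda/n\le\lambda$.
\end{proof}

\begin{lemma}\label{l:progress}
Suppose that $(z^k,S_k)\in\EE_k$, that $\Psi(z^k,S_k)\le\psi_k+1/30$, and that $g^k\ne0$. Then $\psi_{k+1}\ge\psi_k+1/5$.
\end{lemma}

\begin{proof}
There is nothing to prove if $\EE_{k+1}$ is empty. Let $(c,S)\in\EE_{k+1}$. We work in a finite-dimensional subspace that contains $c$, $z^k$, the vectors $g^0,\dots,g^k$, and the ranges of $S-\Id$ and $S_k-\Id$. All shapes are extended by the identity on its orthogonal complement. Put
\[
L=S_k^{1/2},\qquad D=(L^{-1}SL^{-1})^{1/2},\qquad \bar c=\frac{c+z^k}2,\qquad m=\sqrt n\,\frac{c-z^k}{2}.
\]
Then $S_k=L^2$ and $S=LD^2L$. Consider the two shapes
\[
S'=L\Big(\frac{\Id+D}2\Big)^2L,\qquad S''=LDL+m\otimes m .
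\]

\emph{Both $(\bar c,S')$ and $(\bar c,S'')$ belong to $\EE_k$.} Fix $j<k$, and write $g=g^j$ and $t=\sqrt n\scal{g}{z^j-\bar c}$. The $j$-th constraints for $(z^k,S_k)$ and $(c,S)$ read
\[
t+\scal gm\ge\|Lg\|,\qquad t-\scal gm\ge\|DLg\|.
\]
Adding them gives $t\ge\|\frac12(\Id+D)Lg\|=\scal g{S'g}^{1/2}$. In particular, $t\ge0$. Multiplying them gives
\[
t^2\ge\scal gm^2+\|Lg\|\,\|DLg\|\ge\scal g{S''g}.
\]

\emph{Their values.} Let $\Psi_{\rm av}=\frac12(\Psi(z^k,S_k)+\Psi(c,S))$. We have
\[
n\|\bar c\|^2+\|m\|^2=\frac n2\big(\|z^k\|^2+\|c\|^2\big),\qquad
D\preceq\Big(\frac{\Id+D}2\Big)^2\preceq\frac{\Id+D^2}2 .
\]
Moreover, $\log\det(LDL)$ is the average of $\log\det S_k$ and $\log\det S$. Let $\mu_i$ be the eigenvalues of $D$, and put $y=D^{-1}L^{-1}m$. Then $\det S''=\det(LDL)(1+\scal y{Dy})$, and we obtain
\[
\Psi(\bar c,S')\le\Psi_{\rm av}-\sum_i\log\frac{(1+\mu_i)^2}{4\mu_i},\qquad
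\Psi(\bar c,S'')\le\Psi_{\rm av}-\log\big(1+\scal y{Dy}\big).
\]

The $k$-th constraint for $(c,S)$ gives
\[
\|DLg^k\|\le-2\scal{g^k}m=-2\scal{DLg^k}y .
\]
Since $g^k\neq0$, it follows that $\|y\|\ge1/2$. If all $\mu_i\ge1/2$, then $\scal y{Dy}\ge1/8$. Otherwise, one term of the sum above is at least $\log(9/8)$, and the others are nonnegative. In both cases $\psi_k\le\Psi_{\rm av}-\log(9/8)$. Hence
\[
\Psi(c,S)\ge\psi_k+2\log\tfrac98-\tfrac1{30}\ge\psi_k+\tfrac15 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:exclude}
Assume {\rm(A2)}, and let $z\in\XX\times\YY$. If $\psi_{k+1}>n\|z\|^2+4n$, then $\min_{j\le k}h_j(z)\le\lambda$.
\end{lemma}

\begin{proof}
Let $\chi(t)=1/\max\{1,t\}$ and $S_*=\chi(\sigma^2K^*K)$. The nonzero eigenvalues of $K^*K$ are the $s_j^2$, each counted twice. Therefore $S_*\in\mathbb S$, $S_*\preceq\Id$, and $-\log\det S_*=4H(1/\sigma)$. By (A2), $H(1/\sigma)\le n$. Thus $\Psi(z,S_*)\le n\|z\|^2+4n$, and so $(z,S_*)\notin\EE_{k+1}$. This means that, for some $j\le k$,
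\[
\sqrt n\,\scal{g^j}{z^j-z}<\|S_*^{1/2}g^j\|.
\]
The operator $K$ commutes with $K^*K=-K^2$, and hence with $S_*$. Since $\sigma g^j=(\Id-\sigma K)d^j$ and $(1+t)\chi(t)\le2$,
\[
\sigma^2\|S_*^{1/2}g^j\|^2=\scal{d^j}{S_*(\Id+\sigma^2K^*K)d^j}\le2\|d^j\|^2 .
\]
By \eqref{e:h},
\[
h_j(z)\le\frac1\sigma\Big(\sqrt{2/n}\,\|d^j\|-\frac{\|d^j\|^2}2\Big)\le\frac1{\sigma n}=\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Fix $z^*\in\mathcal Z$ and $r\ge\|z^*\|$. Put $\rho=3r+3$ and $B=n(\rho^2+4)$.

\emph{Part 1: stability.} Suppose that iteration $j$ is performed and that $\psi_j\le B$. Then $n\|z^j\|^2\le B+1/30$, so $\|z^j\|\le\rho+1$. Lemma~\ref{l:gap} gives
\begin{equation}\label{e:stab}
h_j(z^*)\ge\GG(x^j)-\lambda\big(4r+\tfrac92\big).
\end{equation}

\emph{Part 2: termination.} We claim that, if $\psi_k\le B$ and the test fails at iteration $k$, then $g^k\ne0$ and $\psi_{k+1}\le B$.

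If $g^k=0$, then $d^k=0$, and the test holds with $\pi_k=1$. Suppose next that $\psi_{k+1}>B$. By Lemma~\ref{l:exclude}, $\min_{j\le k}h_j\le\lambda$ on the ball of radius $\rho$ centered at the origin. The functions $h_j$ are affine. By the minimax theorem, there are weights $\pi_j$ such that $\sum_j\pi_jh_j\le\lambda$ on that ball. Write
\[
\sum_j\pi_jh_j(z)=\alpha-\scal{\bar g}z,\qquad \bar g=\sum_j\pi_jg^j ,
\]
so that $\|\bar g\|$ and $\alpha$ are the two left-hand sides in \eqref{e:test}. Since $\psi_j\le\psi_k\le B$ for $j\le k$, we may use \eqref{e:stab}. Together with $\GG\ge0$, this gives
\[
\alpha+\rho\|\bar g\|\le\lambda,\qquad \alpha+r\|\bar g\|\ge-\lambda\big(4r+\tfrac92\big).
\]
Hence $\alpha\le\lambda$ and $(2r+3)\|\bar g\|\le(4r+\frac{11}2)\lambda$. So the test holds, and the claim is proved.

We have $\psi_0=0$, attained at $(z^0,\Id)$. By induction, every activation that the algorithm requests is feasible. By Lemma~\ref{l:progress}, every iteration $k$ that is performed satisfies $k/5\le\psi_k\le B$. The number of iterations is thus at most $5B+1\le66(1+r)^2n$.

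\emph{Part 3: error.} Let $\pi$ be any weights that pass the test, with $\alpha$ and $\bar g$ as above. By convexity of $\GG$ and \eqref{e:stab},
\[
\GG(X)\le\alpha+r\|\bar g\|+\lambda\big(4r+\tfrac92\big)\le6(1+r)\lambda .
\]
The second component of $\bar g$ is $b^\delta-AX$, so $\|AX-b\|\le2\lambda+\delta\le3\lambda$. Taking $r=\|z^*\|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:double}]
In each run, the rule for abandoning it enforces $\Psi(z^j,S_j)\le B+1/30$. Thus \eqref{e:stab} and Part 3 hold without (A2). Lemma~\ref{l:progress} limits the run to $5B+2\le67(1+r)^2n$ iterations. By Part 2, a run with $n\ge n_\delta(A)$ is not abandoned. The values of $n$ that are used therefore sum to at most $4n_\delta(A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}\label{s:plower}

We construct the conjugate of the regularizer as a maximum of affine functions, adding one function for each query. These functions perform a bisection along the leading singular vectors. Each of them also involves a new direction that is almost annihilated by $A$. The new directions prevent a proximal step, however long, from reaching the functions that will be added later.

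\medskip
\noindent\emph{Step 1: reduction.}
Put $\eps=\eps_{3N}(A)$ and $I=\{j:s_j\ge\eps\}$, a finite set. Under either hypothesis of the theorem, there is a subspace $\mathcal N$ of dimension at least $2N+2$, orthogonal to $\{a_j:j\in I\}$, on which $\|Ay\|\le\delta\|y\|$. We take $b^\delta=0$ and
\begin{equation}\label{e:J}
J(x)=\frac3{20N}\,F^*\big(5\sqrt N\,x\big),
\end{equation}
where $F$ is a convex function to be constructed.

By scaling and Moreau's identity, the answer to a query is determined by $\xi=\prox_{\tau F}(q)$ and $F(\xi)$, for a pair $(\tau,q)$ that depends only on the query. For the value of $J$, this follows from the equality $F^*(x)=\scal x\xi-F(\xi)$ for $x\in\partial F(\xi)$. We may therefore assume that the method makes exactly $N$ queries $(\tau_k,q_k)$ directly to $F$.

The function will be $F=F_{N+1}$, where
\[
F_k=\max_{1\le i\le k}\Phi_i,\qquad
\Phi_i(\xi)=\ell_i(\xi)-\scal{\xi}{4(y_1+\dots+y_{i-1})+3y_i}.
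\]
The vectors $y_i\in\mathcal N$ are orthonormal, and the functions $\ell_i$ are affine. They are chosen as follows.

\medskip
\noindent\emph{Step 2: the adversary.}
Each $j\in I$ has a level $l_j$ and a center $c_j$, both initially zero. We call $j$ \emph{available} while $16^{-l_j}s_j\ge\eps$. Its \emph{envelope} is the function
\[
E_j(\xi)=\tfrac16\,16^{-l_j}s_j+\tfrac12\,4^{-l_j}\big|\scal\xi{a_j}-c_j\big| .
\]
On receiving the $k$-th query, we do the following.
\begin{enumerate}
\item Choose a unit vector $y_k\in\mathcal N$ orthogonal to $y_1,\dots,y_{k-1}$ and to $q_1,\dots,q_k$.
\item Compute the trial point $\hat\xi_k=\prox_{\tau_kF_{k-1}}(q_k)$, with $\hat\xi_1=q_1$.
\item Choose an available $j$ that maximizes $E_j(\hat\xi_k)$. Choose $\varsigma\in\{-1,1\}$ such that $\varsigma(\scal{\hat\xi_k}{a_j}-c_j)\ge0$, and set
\[
\ell_k(\xi)=\tfrac16\,16^{-l_j}s_j+\tfrac12\,4^{-l_j}\varsigma\big(\scal\xi{a_j}-c_j\big).
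\]
\item Replace $c_j$ by $c_j-\varsigma4^{-l_j}s_j$, and then $l_j$ by $l_j+1$.
\item Answer with $\xi_k=\prox_{\tau_kF_k}(q_k)$ and $F_k(\xi_k)$.
\end{enumerate}
An index $j\in I$ can be chosen at least $\log(s_j/\eps)/\log16$ times. Since $H(\eps)=3N$ and $\log16<3$, an available index exists at each of the $N$ queries. When the method returns $X$, we set $\ell_{N+1}=0$. We choose a unit vector $y_{N+1}\in\mathcal N$ orthogonal to $X$, to all the $q_k$, and to $y_1,\dots,y_N$.

An update can only lower the envelope. Indeed, in terms of the old values of $l_j$ and $c_j$, the new envelope is at most
\[
\big(\tfrac1{96}+\tfrac18\big)16^{-l_j}s_j+\tfrac18\,4^{-l_j}\big|\scal\xi{a_j}-c_j\big|\le E_j(\xi).
\]
For $i\le N$, the function $\ell_i$ lies below the envelope from which it is taken. Moreover, $\ell_k(\hat\xi_k)$ is positive and equals the largest available envelope at $\hat\xi_k$. Therefore
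\begin{equation}\label{e:order}
\ell_i(\hat\xi_k)\le\ell_k(\hat\xi_k)\qquad(k<i\le N+1).
\end{equation}

Let $f_i=\nabla\ell_i$. Each $f_i$ is a multiple of a single $a_j$. Since the slopes along $a_j$ decrease geometrically,
\begin{equation}\label{e:slopes}
\|f_i\|\le\tfrac12,\qquad \sum_i|\scal{f_i}{a_j}|\le\tfrac23,\qquad \sum_{i'}|\scal{f_i}{f_{i'}}|\le\tfrac13 .
\end{equation}

\medskip
\noindent\emph{Step 3: the answer stays close to the trial point.}
Fix $k\le N$ and write $(\tau,q)=(\tau_k,q_k)$. Put
\[
\omega_i=-\nabla\Phi_i=4(y_1+\dots+y_{i-1})+3y_i-f_i .
\]
By duality, $\xi_k=q+\tau\sum_{i\le k}\pi_i\omega_i$, where the weights $\pi$ minimize
\[
Q=\frac12\Big\|\sum_{i\le k}\pi_i\omega_i\Big\|^2-\frac1\tau\sum_{i\le k}\pi_i\Phi_i(q).
\]
Let $t=\pi_k$ be the weight of the new affine function. We claim that
\begin{equation}\label{e:local}
\scal{\xi_k}{y_k}=3\tau t,\qquad \big|\scal{\xi_k-\hat\xi_k}{a_j}\big|\le\tfrac43\tau t\quad(j\in I).
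\end{equation}
The identity holds because $q$ is orthogonal to $y_k$. For $k=1$ we have $t=1$, and the inequality follows from \eqref{e:slopes}.

Let $k\ge2$. Then $\hat\xi_k=q+\tau\sum_i\hat\pi_i\omega_i$, where $\hat\pi$ minimizes $Q$ under the additional constraint $\hat\pi_k=0$. We change variables to the tail sums $T_i=\pi_i+\dots+\pi_k$, and define $\hat T_i$ in the same way. The constraints become $1=T_1\ge T_2\ge\dots\ge T_k\ge0$, and
\[
\sum_i\pi_i\omega_i=\omega_1+\sum_{i=2}^kT_i\,\big(3y_i+y_{i-1}-f_i+f_{i-1}\big).
\]
Regard $Q$ as a function of $(T_2,\dots,T_k)$. Since the $y_i$ are orthogonal to the $f_{i'}$, its Hessian $R$ is the sum of two matrices. The first is tridiagonal, with $10$ on the diagonal and $3$ next to it. The second is the Gram matrix of the vectors $f_i-f_{i-1}$, whose absolute row sums are at most $4/3$ by \eqref{e:slopes}. Hence
\begin{equation}\label{e:contr}
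\big\|\Id-\tfrac1{10}R\big\|_{\infty\to\infty}\le\frac{6+4/3}{10}=\frac{11}{15}.
\end{equation}

For $s\in[0,1]$, let $\Pi_s$ be the Euclidean projection onto $\{1\ge T_2\ge\dots\ge T_{k-1}\ge s\}$. By the min-max formula of isotonic regression \cite{BBBB}, the projection of a vector $\beta$ onto the nonincreasing sequences has entries
\[
\min_{i_1\le i}\ \max_{i_2\ge i}\ \frac{\beta_{i_1}+\dots+\beta_{i_2}}{i_2-i_1+1}.
\]
The vector $\Pi_s\beta$ is obtained by clipping these entries to $[s,1]$. Indeed, clipping preserves the order and all ties, so it does not shrink the normal cone to the order constraints, and the part that it removes is normal to the box. Consequently,
\begin{equation}\label{e:iso}
\|\Pi_s\beta-\Pi_{s'}\beta'\|_\infty\le\max\{\|\beta-\beta'\|_\infty,\ |s-s'|\}.
\end{equation}

Each of $T$ and $\hat T$ minimizes $Q$ when its last entry is held fixed, at $t$ and at $0$ respectively. Thus
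\[
(T_i)_{2\le i<k}=\Pi_t\big(T_i-\tfrac1{10}\partial_iQ(T)\big)_{2\le i<k},
\]
and the same holds for $\hat T$ with $\Pi_0$. By \eqref{e:contr} and \eqref{e:iso},
\[
\|T-\hat T\|_\infty\le\max\big\{t,\ \tfrac{11}{15}\|T-\hat T\|_\infty\big\}.
\]
For $k=2$ this inequality is trivial. It follows that $\|T-\hat T\|_\infty\le t$, and so $|\pi_i-\hat\pi_i|\le2t$ for all $i$. The second bound in \eqref{e:slopes} now gives \eqref{e:local}.

\medskip
\noindent\emph{Step 4: the answers are correct for $F$.}
Let $i>k$. By \eqref{e:order}, \eqref{e:slopes} and \eqref{e:local},
\[
\ell_i(\xi_k)-\ell_k(\xi_k)\le2\cdot\tfrac12\cdot\tfrac43\tau t=\tfrac43\tau t .
\]
The point $\xi_k$ is orthogonal to $y_{k+1},\dots,y_{N+1}$. Therefore
\[
\Phi_i(\xi_k)-\Phi_k(\xi_k)=\ell_i(\xi_k)-\ell_k(\xi_k)-\scal{\xi_k}{y_k}\le\tfrac43\tau t-3\tau t\le0 .
\]
Hence $F(\xi_k)=F_k(\xi_k)$. Since $F\ge F_k$ everywhere, it follows that $\xi_k=\prox_{\tau_kF}(q_k)$. The method is deterministic. When run on the fixed regularizer \eqref{e:J}, it therefore makes the same queries and returns the same $X$.

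\medskip
\noindent\emph{Step 5: the saddle point and the gap.}
Let $c=\sum_{j\in I}c_ja_j$ be formed from the final centers. At most $N$ of them are nonzero, and $|c_j|\le\frac43s_j$. Thus $c=-A^*u$ for some $u$ with $\|u\|\le\frac43\sqrt N$.

Suppose that $\ell_k$ was created from the index $j$ at level $l$, with sign $\varsigma$. The center then moved by $4^{-l}s_j$ in the direction $-\varsigma$. Afterwards it moved by at most $\frac134^{-l}s_j$ in total. Hence
\begin{equation}\label{e:neg}
\ell_k(c)\le\big(\tfrac16-\tfrac13\big)16^{-l}s_j\le-\frac\eps6\qquad(k\le N).
\end{equation}
Since $c$ is orthogonal to $\mathcal N$, we obtain $F(c)=\Phi_{N+1}(c)=0$. So the vector
\[
\bar x:=\nabla\Phi_{N+1}=-4(y_1+\dots+y_N)-3y_{N+1}
\]
belongs to $\partial F(c)$. Equivalently, $c\in\partial F^*(\bar x)$. Moreover, $\bar x\in\mathcal N$, $F^*(\bar x)=\scal{\bar x}c=0$, and $\|\bar x\|^2=16N+9\le25N$. Set
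\[
x^*=\frac{\bar x}{5\sqrt N},\qquad u^*=\frac{3u}{4\sqrt N}.
\]
Then $\|x^*\|\le1$, $\|u^*\|\le1$, $-A^*u^*\in\partial J(x^*)$ and $\|Ax^*-b^\delta\|\le\delta$. The instance is therefore normalized.

Finally, put $x=5\sqrt N\,X$, which is orthogonal to $y_{N+1}$. The Fenchel--Young inequality at the point $c+\eps y_{N+1}$ gives
\[
\frac{20N}3\,\GG(X)=F^*(x)-\scal cx\ge-F(c+\eps y_{N+1}).
\]
At this point, $\Phi_k\le-\eps/6$ for $k\le N$ by \eqref{e:neg}, and $\Phi_{N+1}=-3\eps$. Hence $\GG(X)\ge\eps/(40N)$. \qed

\end{document}
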